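\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{notation}[equation]{Notation}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newtheorem{physics}[equation]{Physics}
\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BR}{\mathbb{BR}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
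\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\NCFP}{\mathbf{NCFinProb}}
\newcommand{\FinProb}{\mathbf{FinProb}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}

\title{A classification of non-commutative\\ information loss functors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all monoidal functors from finite-dimensional non-commutative probability spaces and state-preserving unital $*$-homomorphisms to the non-negative reals, without assuming continuity. Each is uniquely the sum of an externally affine term, a mixture of the non-affine members of an explicit three-parameter family of R\'enyi-type entropy differences, and a state-independent arithmetic term. The externally affine ones form a cone over a square. The same three-parameter family governs exact conversion of states: strict inequalities guarantee a state-preserving, not necessarily unital, $*$-homomorphism between all large tensor powers, and the non-strict inequalities are necessary.
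\end{abstract}

\tableofcontents

\section{Introduction and outline}

Baez, Fritz, and Leinster (BFL) showed that, up to scale, there is one way to measure the information lost by a probability-preserving map of finite sets. Any continuous functor $\FinProb\to\BR_{\ge0}$ that respects convex sums is a multiple of the Shannon entropy difference~\cite{BFL}. The target $\BR_{\ge0}$ is the additive monoid of non-negative reals, viewed as a category with one object. Parzygnat obtained an analogous characterization of the von~Neumann entropy difference on the category $\NCFP$ of finite-dimensional $C^*$-algebras with states and state-preserving unital $*$-homomorphisms~\cite{Pa}.

Parzygnat's functor takes both signs, and this is forced. Every state is the restriction of a pure state, so an entropy that vanishes on pure states and never increases under restriction is zero. One of the two properties has to go, and in~\cite{Pa} it is the second. Here we ask what happens if one makes the other choice. \emph{What are all the non-negative measures of information loss on $\NCFP$?}

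The question needs some compatibility with composite systems. Write
\begin{equation}\label{eq:standard}
\mA=\bigoplus_{x\in X}\mM_{m_x},\qquad \omega=\sum_{x\in X}p_x\tr(\rho_x\,\cdot\,),
\end{equation}
with $p$ a probability distribution and $\rho_x$ density matrices. BFL's axioms alone are satisfied by the difference of $\sum_xp_xF(m_x)$ for every non-decreasing function $F$. What is missing is the law
\begin{equation}\label{eq:monoidal}
H(f\otimes g)=H(f)+H(g).
\end{equation}
Classically this law follows from affinity, because $f\otimes\mathrm{id}$ is a convex sum of copies of $f$. We take it as our \emph{only} axiom, and call a functor $H:\NCFP\to\BR_{\ge0}$ satisfying~\eqref{eq:monoidal} an \emph{information loss functor}. One example is known from the work of Kornell~\cite{Ko}, namely the difference of the \emph{adjusted entropy} $S(\omega)+\sum_xp_x\log m_x$.

The answer has two ingredients. The first is the family
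\[
R_{\beta,u,v}(\mA,\omega)=\frac1\beta\log\sum_{x\,:\,p_x>0}m_x^{\beta}\Big(\tr\big[(p_x\rho_x)^{s/t}\big]\Big)^{t},
\qquad s=1-\beta u,\quad t=1-\beta v,
\]
which extends continuously to the compact parameter space
\begin{equation}\label{eq:Theta}
\Theta:=\big\{(\beta,u,v)\in[-\infty,\infty]\times[0,1]^2\;:\;u,v\le1/\beta\text{ if }\beta>0\big\}.
\end{equation}
We write $\Theta^\times$ for the part of $\Theta$ where $\beta\ne0$. The second ingredient ignores the state. For a prime $\ell$ and $\tau\in[0,1]$, set
\begin{equation}\label{eq:V}
V_{\ell,\tau}(\mA):=\min_{x\in X}\big[(1-\tau)\log m_x+\tau\ord_\ell(m_x)\big],
\end{equation}
where $\ord_\ell(m)$ is the exponent of $\ell$ in $m$. Primes appear because a unital $*$-homomorphism must fill each matrix block exactly.

\begin{theorem}[The classification (Theorem~\ref{thm:main} in body)]
The information loss functors are exactly the assignments sending $(\mB,\xi)\xrightarrow{f}(\mA,\omega)$ to $h(\mA,\omega)-h(\mB,\xi)$, where
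\begin{equation}\label{eq:main}
\begin{split}
h(\mA,\omega)={}&c_0\sum_xp_x\log m_x+c_1S(p)+(c_1-c_2)\sum_xp_xS(\rho_x)\\
&+\int_{\Theta^\times}R_\theta(\mA,\omega)\,d\mu(\theta)\\
&+\gamma\log\min_xm_x+\sum_{\ell\text{ prime}}\int_{(0,1]}V_{\ell,\tau}(\mA)\,d\nu_\ell(\tau).
\end{split}
\end{equation}
Here $c_0,\gamma\ge0$ and $c_1,c_2\in[0,c_0]$, while $\mu$ and the $\nu_\ell$ are finite positive Borel measures with $\sum_\ell\int(1-\tau)\,d\nu_\ell<\infty$. All of these data are uniquely determined by the functor.
\end{theorem}

In this formula $S$ denotes the Shannon or von~Neumann entropy. The information loss functors that respect convex sums are those given by the first line alone, so they form a cone over a square (Corollary~\ref{cor:square}). The adjusted entropy is one of its four corners, and it is singled out within the square by vanishing on one morphism. This gives a categorical axiomatization of the adjusted entropy in the style of BFL, which Bayeh and Kornell noted was lacking~\cite[Section~1.4]{BK}.

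The classification rests on an operational result, which is a version for algebras with states of Kuperberg's bulk embedding theorem~\cite{Ku}.

\begin{theorem}[Exact conversion of tensor powers (Theorem~\ref{thm:embed} in body)]
Let $(\mA,\omega)$ and $(\mB,\xi)$ be objects of $\NCFP$. If $R_\theta(\mB,\xi)<R_\theta(\mA,\omega)$ for all $\theta\in\Theta$, then for all large $n$ there is a $*$-homomorphism $f:\mB^{\otimes n}\to\mA^{\otimes n}$, not necessarily unital, with $\omega^{\otimes n}\circ f=\xi^{\otimes n}$. If such an $f$ exists for some $n$, then the non-strict inequalities hold.
\end{theorem}

Section~\ref{sec:order} organizes non-commutative probability spaces into a preordered semiring and splits off the state-independent part of a functor. Section~\ref{sec:family} proves that the $R_\theta$ are monotone. Section~\ref{sec:powers} shows that they exhaust the spectrum of the semiring, and deduces the conversion theorem from Fritz's Vergleichsstellensatz~\cite{Fr}, which is the one deep result that we quote. Section~\ref{sec:classify} proves the classification and closes with a comparison to earlier work.

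\section{Comparing non-commutative probability spaces}\label{sec:order}

Throughout, $C^*$-algebras are finite-dimensional and non-zero, $\N=\{1,2,\dots\}$, and logarithms are natural. Objects of $\NCFP$ are written $\ba=(\mA,\omega)$ and $\bb=(\mB,\xi)$. A morphism $\bb\to\ba$ is a unital $*$-homomorphism $f:\mB\to\mA$ with $\omega\circ f=\xi$. A summand $\mM_{m_x}$ in~\eqref{eq:standard} is called \define{null} iff $p_x=0$.

\begin{definition}[Information loss functors]
An \define{information loss functor} is a functor $H:\NCFP\to\BR_{\ge0}$ satisfying~\eqref{eq:monoidal} for all morphisms $f,g$. As in~\cite{Pa}, set $\lambda\ba\oplus(1-\lambda)\bb:=(\mA\oplus\mB,\lambda\omega\oplus(1-\lambda)\xi)$, with the direct sum on morphisms. The functor $H$ is \define{externally affine} iff $H(\lambda f\oplus(1-\lambda)g)=\lambda H(f)+(1-\lambda)H(g)$ for all $f,g$ and all $\lambda\in[0,1]$.
\end{definition}

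\begin{lemma}[The potential of a functor]\label{lem:potential}
The formula $H(\bb\to\ba)=h(\ba)-h(\bb)$ is a bijection between information loss functors $H$ and real functions $h$ on objects such that $h(\ba\otimes\bb)=h(\ba)+h(\bb)$ and such that $h(\bb)\le h(\ba)$ whenever there is a morphism $\bb\to\ba$. We call $h$ the \define{potential} of $H$.
\end{lemma}

\begin{proof}
The object $\CC$ is initial. Given $H$, set $h(\ba):=H(\CC\to\ba)$. Functoriality gives the formula, as in~\cite[Section~4]{Pa}. Non-negativity makes $h$ monotone, and hence invariant under isomorphisms. Applying~\eqref{eq:monoidal} to $\CC\to\ba$ and $\CC\to\bb$ gives additivity. Conversely, any such $h$ defines an information loss functor, from which it is recovered because additivity forces $h(\CC)=0$.
\end{proof}

It is convenient to drop both the normalization of states and the unitality of maps.

\begin{definition}[The semiring of weights]
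A \define{block} is a pair $[m,\rho]$, where $\rho\in\mM_m$ is positive, non-zero, and taken up to unitary conjugation. Let $\W$ be the commutative semiring of finite formal sums of blocks, with product $[m,\rho][n,\sigma]:=[mn,\rho\otimes\sigma]$ and unit $1=[1,1]$. A non-zero element $\ba=\sum_x[m_x,\rho_x]$ stands for the algebra $\mA=\bigoplus_x\mM_{m_x}$ with the weight $\omega=\sum_x\tr(\rho_x\,\cdot\,)$. Its \define{mass} is $\|\ba\|:=\omega(1)$, and $\W_1$ denotes the set of elements of mass one.

For algebras with weights, write $\bb\le\ba$ iff the masses agree and there is a $*$-homomorphism $f:\mB\to\mA$, \emph{not necessarily unital}, with $\omega\circ f=\xi$. The element $0$ has mass zero and is comparable only with itself. Direct sums and tensor products of maps show that this preorder is compatible with sums and products. An \define{additive monotone} is an order-preserving function $h:\W_1\to\R$ with $h(\ba\bb)=h(\ba)+h(\bb)$.
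\end{definition}

Deleting null summands changes an object only up to $\le$ in both directions, as one sees from the inclusion and the projection. In this way the object~\eqref{eq:standard} determines the element $\sum_{p_x>0}[m_x,p_x\rho_x]$ of $\W_1$. Every additive monotone is then the potential of an information loss functor.

\begin{lemma}[Merging and measuring]\label{lem:moves}
The following relations hold in $\W$.
\begin{enumerate}
\item (Merging) $[m,\sum_i\rho_i]\le\sum_i[m,\rho_i]$.
\item (Measuring) $\sum_i[n_i,P_i\rho P_i]\le[m,\rho]$ for projections $P_i$ of rank $n_i$ with $\sum_iP_i=1$. Here $P_i\rho P_i$ acts on the range of $P_i$, and terms with $P_i\rho P_i=0$ are omitted.
\end{enumerate}
Whenever $\bb\le\ba$, one obtains $\bb$ by measuring each block of $\ba$ and then merging groups of the resulting blocks.
\end{lemma}

\begin{proof}
The two relations are witnessed by the diagonal map $\mM_m\to\bigoplus_i\mM_m$ and by the block diagonal inclusion. Now let $f$ witness $\bb=\sum_y[n_y,\sigma_y]\le\sum_x[m_x,\rho_x]=\ba$. Under $f$, each $\CC^{m_x}$ is an orthogonal sum of copies of the irreducible representations $\CC^{n_y}$ and a subspace on which $\mB$ acts by zero. Measure along this decomposition. The compression of $\rho_x$ to the last subspace vanishes, because $\omega(1-f(1))=\|\ba\|-\|\bb\|=0$. The equation $\omega\circ f=\xi$ says that $\sigma_y$ is the sum of the compressions to all the copies of $\CC^{n_y}$, which is a merging.
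\end{proof}

\begin{notation}[Three test objects]
Let $\be_k$ be $\mM_k$ with a pure state, let $\bc:=[1,\frac12]+[1,\frac12]$ be a fair coin, and let $\bq:=[2,\frac12 1_2]$ be a maximally mixed qubit. Note that $\be_j\be_k=\be_{jk}$ and $\be_k\le\be_{k+1}$. If $\rho\in\mM_m$ and $\sigma\in\mM_n$ have the same non-zero eigenvalues, counted with multiplicity, then
\begin{equation}\label{eq:swap}
\be_n[m,\rho]=\be_m[n,\sigma].
\end{equation}
\end{notation}

\begin{lemma}[A small pure state undoes a merging]\label{lem:sandwich}
Let $\rho_1,\dots,\rho_k\in\mM_m$ be positive and non-zero, with sum $\rho$. Then
\[
[m,\rho]\;\le\;\sum_{i=1}^k[m,\rho_i]\;\le\;\be_k[m,\rho].
\]
\end{lemma}

\begin{proof}
The first inequality is merging. Let $T$ be the $km\times m$ matrix obtained by stacking the $\rho_i^{1/2}$. Then $T^\dag T=\rho$, so $[km,TT^\dag]=\be_k[m,\rho]$. The diagonal blocks of $TT^\dag$ are the $\rho_i$, so the second inequality is a measurement.
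\end{proof}

The point of this lemma is that the cost $\be_k$ depends only on the number of terms. This will replace all regularity assumptions. As special cases of the last two lemmas, we record
\begin{equation}\label{eq:tests}
1\le\bc\le\be_2\qquad\text{and}\qquad\bc\le\bq\le\bc\,\be_2.
\end{equation}

\begin{physics}[Four conversions]
Read from right to left, \eqref{eq:tests} says that measuring a pure qubit produces a coin, and that a coin can be discarded. It also says that a coin can be spent to randomize a pure qubit, and that measuring a mixed qubit produces a coin. These four conversions will be the four sides of the square $[0,1]^2$ in~\eqref{eq:Theta}.
\end{physics}

We next show that passing from $\NCFP$ to $\W_1$ loses only a term pulled back from the base of Parzygnat's fibration $(\mA,\omega)\mapsto\mA$. Call a real function $K$ on $C^*$-algebras a \define{base monotone} iff $K(\mA\otimes\mB)=K(\mA)+K(\mB)$ and $K(\mB)\le K(\mA)$ whenever there is a unital $*$-homomorphism $\mB\to\mA$.

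\begin{proposition}[Splitting off the base]\label{prop:split}
The potential of an information loss functor is uniquely of the form $h(\ba)=h^+(\ba)+K(\mA)$, with $h^+$ an additive monotone and $K$ a base monotone. Explicitly, $h^+(\ba)=h(\ba^+)$, where $\ba^+:=(\mA\oplus\CC,\omega\oplus0)$.
\end{proposition}

\begin{proof}
Define $h^+$ by this formula. If $f$ witnesses $\bb\le\ba$, then $(B,z)\mapsto\big(f(B)+z(1-f(1)),z\big)$ is a morphism $\bb^+\to\ba^+$. Hence $h^+$ preserves $\le$, and in particular it descends to $\W_1$.

If $\mA$ has a character, then there are morphisms in both directions between $\ba$ and $\ba^+$, so $h^+(\ba)=h(\ba)$. This applies to $\ba^+\otimes\bb^+$, which differs from $\ba\otimes\bb$ only by null summands. Therefore
\[
h^+(\ba\otimes\bb)=h^+(\ba^+\otimes\bb^+)=h(\ba^+\otimes\bb^+)=h^+(\ba)+h^+(\bb).
\]

Set $K:=h-h^+$, which is additive. Let $g:\mB\to\mA$ be a unital $*$-homomorphism and let $\omega,\xi$ be \emph{arbitrary} states. The map
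\[
\mathrm{id}\oplus g:(\mA\otimes\mB)\oplus\mB\longrightarrow(\mA\otimes\mB)\oplus\mA
\]
is a morphism $\ba^+\otimes\bb\to\ba\otimes\bb^+$, since both states vanish on the second summands. Thus $h^+(\ba)+h(\bb)\le h(\ba)+h^+(\bb)$, which says $K(\bb)\le K(\ba)$. Taking $g=\mathrm{id}$ shows that $K$ is independent of the state, so $K$ is a base monotone.

Finally, every base monotone vanishes on $\mA\oplus\CC$, because this algebra has unital $*$-homomorphisms to and from $\CC$. Evaluating any splitting at $\ba^+$ therefore gives uniqueness.
\end{proof}

\section{R\'enyi entropies with a dimension term}\label{sec:family}

Let $S_\alpha(\rho):=\frac1{1-\alpha}\log\tr\rho^\alpha$ be the R\'enyi entropy of a density matrix, extended continuously to $\alpha\in[0,\infty]$. Thus $S_0=\log\rank$ and $S_1=S$, while $S_\infty(\rho)=-\log\lambda_{\max}(\rho)$. For a probability vector $p$ with positive entries and a real vector $z$, let
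\[
M_\beta(p;z):=\frac1\beta\log\sum_xp_xe^{\beta z_x}.
\]
At $\beta=-\infty,0,\infty$, this is defined by its limits $\min_xz_x$, $\sum_xp_xz_x$, and $\max_xz_x$.

\begin{definition}[The entropies $R_\theta$]
For $\theta=(\beta,u,v)\in\Theta$ and $\ba=\sum_x[m_x,p_x\rho_x]\in\W_1$, with $\rho_x$ density matrices, set $R_\theta(\ba):=M_\beta(p;z)$, where
\[
z_x:=\log m_x-u\log p_x+(u-v)S_\alpha(\rho_x),\qquad\alpha:=\frac{1-\beta u}{1-\beta v}\in[0,\infty].
\]
If $\beta=-\infty$, then $\alpha:=u/v$. If $u=v$, then the last term of $z_x$ is zero and $\alpha$ is not needed. We write $\widehat\ba$ for the function $\theta\mapsto R_\theta(\ba)$.
\end{definition}

For $s,t\ge0$ and a non-zero positive matrix $\rho$ with non-zero eigenvalues $\lambda_i$, put
\[
N_{s,t}(\rho):=\Big(\sum_i\lambda_i^{s/t}\Big)^t\quad\text{if }t>0,\qquad N_{s,0}(\rho):=\max_i\lambda_i^s.
\]
This is multiplicative under tensor products, and $N_{cs,ct}=N_{s,t}^c$ for $c>0$.

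\begin{lemma}[Continuity and closed forms]\label{lem:forms}
For each $\ba\in\W_1$, the function $\widehat\ba$ is continuous on $\Theta$. If $\beta$ is finite and non-zero, then with $s=1-\beta u$ and $t=1-\beta v$,
\begin{equation}\label{eq:Z}
e^{\beta R_\theta(\ba)}=\sum_xm_x^\beta N_{s,t}(p_x\rho_x).
\end{equation}
Moreover, $e^{R_{\infty,0,0}(\ba)}=\max_xm_x$ and $e^{-R_{-\infty,u,v}(\ba)}=\max_xm_x^{-1}N_{u,v}(p_x\rho_x)$.
\end{lemma}

\begin{proof}
On the open set where $u\ne v$, the order $\alpha$ is a well-defined continuous function of $\theta$. Since $S_\alpha(\rho_x)$ is bounded, $z_x$ is continuous on all of $\Theta$. The mean $M_\beta(p;z)$ is continuous in $\beta$ and $1$-Lipschitz in $z$ for the supremum norm, so $\widehat\ba$ is continuous. The formulas follow from $N_{s,t}(p_x\rho_x)=p_x^s\exp\big((t-s)S_{s/t}(\rho_x)\big)$, where the exponential is $1$ if $s=t$.
\end{proof}

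\begin{proposition}[Monotonicity of $R_\theta$]\label{prop:monotone}
For every $\theta\in\Theta$, the function $R_\theta$ is an additive monotone.
\end{proposition}

\begin{proof}
The parameters with $\beta$ finite and non-zero and $s,t>0$ are dense in $\Theta$, so by continuity it suffices to treat these. Write $N=N_{s,t}$. By~\eqref{eq:Z}, $e^{\beta R_\theta}$ is the restriction to $\W_1$ of the semiring homomorphism $Z$ given by $Z([m,\rho]):=m^\beta N(\rho)$. This gives additivity. We must show that $Z$ preserves the two relations of Lemma~\ref{lem:moves} if $\beta>0$, and reverses them if $\beta<0$.

On positive matrices, $\tr\rho^\alpha$ is superadditive and $(\tr\rho^\alpha)^{1/\alpha}$ is subadditive for $\alpha\ge1$, and both statements are reversed for $0<\alpha\le1$. These are the inequalities of McCarthy and Minkowski~\cite{Mc,Bh}. For $\alpha=s/t$, the two functions are $N^{1/t}$ and $N^{1/s}$. Put $r_-:=\min\{s,t\}$ and $r_+:=\max\{s,t\}$. If $\rho=\sum_i\rho_i$ and $N_i:=N(\rho_i)$, then in both cases
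\begin{equation}\label{eq:between}
\Big(\sum_iN_i^{1/r_-}\Big)^{r_-}\le N(\rho)\le\Big(\sum_iN_i^{1/r_+}\Big)^{r_+}.
\end{equation}
For a measurement we apply this to the non-zero matrices $\rho_i:=\rho^{1/2}P_i\rho^{1/2}$, which have the same non-zero eigenvalues as $P_i\rho P_i$. We then write $w_i:=n_i/m$, so that $\sum_iw_i\le1$.

Suppose $\beta>0$. Then $r_+\le1$, so~\eqref{eq:between} gives $N(\rho)\le\sum_iN_i$, which settles merging. Since $1-r_-=\beta\max\{u,v\}\le\beta$, H\"older's inequality gives
\[
\sum_iw_i^\beta N_i\le\sum_iw_i^{1-r_-}N_i\le\Big(\sum_iw_i\Big)^{1-r_-}\Big(\sum_iN_i^{1/r_-}\Big)^{r_-}\le N(\rho),
\]
which settles measuring.

Suppose $\beta<0$. Then $r_-\ge1$, so~\eqref{eq:between} gives $N(\rho)\ge\sum_iN_i$. Since $1-r_+=\beta\max\{u,v\}\ge\beta$, the reverse H\"older inequality gives
\[
\sum_iw_i^\beta N_i\ge\sum_iw_i^{1-r_+}N_i\ge\Big(\sum_iw_i\Big)^{1-r_+}\Big(\sum_iN_i^{1/r_+}\Big)^{r_+}\ge N(\rho).\qedhere
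\]
\end{proof}

Since $1\le\ba$ for all $\ba\in\W_1$, it follows that $R_\theta\ge0$. On the test objects,
\begin{equation}\label{eq:values}
\widehat{\be_k}=\log k,\qquad\widehat\bc=u\log2,\qquad\widehat\bq=(1+u-v)\log2.
\end{equation}

\begin{example}[Some members of the family]\label{ex:members}
In the following list, $x$ ranges over the summands that are not null.
\begin{enumerate}
\item On commutative algebras, $R_\theta=uS_{1-\beta u}(p)$ if $u>0$, and $R_\theta=0$ if $u=0$.
\item Let $L:=\sum_xp_x\log m_x$. The corners of the square $\beta=0$ are
\begin{align*}
R_{0,0,0}&=L,&R_{0,1,0}&=L+S(p)+\textstyle\sum_xp_xS(\rho_x),\\
R_{0,1,1}&=L+S(p),&R_{0,0,1}&=L-\textstyle\sum_xp_xS(\rho_x).
\end{align*}
The corner $R_{0,1,0}$ is Kornell's adjusted entropy~\cite{Ko}. The entropy characterized in~\cite{Pa} is $R_{0,1,0}-R_{0,0,0}$.
\item For $\beta\ge1$, the function $R_{\beta,1/\beta,1/\beta}$ is the logarithm of the $\beta$-norm of $(m_x)_x$. These norms are Kuperberg's invariants~\cite{Ku}.
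\item $R_{1,1,0}=\log\sum_xm_x\rank\rho_x$ is the logarithm of the dimension of the GNS representation, and $R_{-\infty,0,1}=\min_x\log(m_x/\rank\rho_x)$.
\end{enumerate}
\end{example}

\section{Homomorphisms between tensor powers}\label{sec:powers}

We first recall the result of Fritz that we need, and then compute the objects that occur in it for the semiring $\W$.

\begin{definition}[Terminology for preordered semirings]
An element $\be\ge1$ of a commutative preordered semiring is \define{power universal} iff for all non-zero $\bb\le\ba$ there is a $k\in\N$ with $\ba\le\be^k\bb$. Let $\R_+$ be the ordered semiring $([0,\infty),+,\cdot)$, let $\mathbb{TR}_+$ be $([0,\infty),\max,\cdot)$, and let a superscript $\op$ reverse the order. A homomorphism $\phi$ has \define{trivial kernel} iff it vanishes only at $0$. It is \define{degenerate} iff $\bb\le\ba$ implies $\phi(\bb)=\phi(\ba)$. Given a homomorphism $\|\cdot\|$ to $[0,\infty)$, a \define{derivation} is a real function $D$ with $D(\ba+\bb)=D(\ba)+D(\bb)$ and $D(\ba\bb)=\|\ba\|D(\bb)+\|\bb\|D(\ba)$.
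\end{definition}

The following is the case $d=1$ of~\cite[Theorem~8.6]{Fr}, in the form stated in~\cite[Theorem~8]{FFHT}.

\begin{theorem}[Fritz's Vergleichsstellensatz]\label{thm:Fritz}
Consider a commutative preordered semiring in which sums and products of non-zero elements are non-zero, with a power universal element $\be$. Let $\|\cdot\|$ be a homomorphism onto $[0,\infty)$ with trivial kernel, such that two elements have the same image if and only if they are joined by a finite zigzag of inequalities. Let $\ba,\bb$ be non-zero with $\|\ba\|=\|\bb\|$ and with $\ba$ power universal. Suppose that
\begin{enumerate}
\item $\phi(\bb)<\phi(\ba)$, in the order of the target, for every non-degenerate monotone homomorphism $\phi$ with trivial kernel into $\R_+$, $\R_+^\op$, $\mathbb{TR}_+$, or $\mathbb{TR}_+^\op$, and
\item $D(\bb)<D(\ba)$ for every monotone derivation with $D(\be)=1$.
\end{enumerate}
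Then $\bb^n\le\ba^n$ for all large $n$, and $\bb\bd\le\ba\bd$ for some $\bd\ne0$.
\end{theorem}

\begin{lemma}[The hypotheses hold for $\W$]\label{lem:universal}
The semiring $\W$, with its mass and with $\be=\be_2$, satisfies the standing assumptions of Theorem~\ref{thm:Fritz}. Moreover, every $\ba\in\W_1$ with $R_{-\infty,0,1}(\ba)>0$ is power universal.
\end{lemma}

\begin{proof}
The mass is a surjective homomorphism with trivial kernel, and comparable elements have equal mass. Every $\ba\ne0$ satisfies
\[
[1,\|\ba\|]\le\ba\le\be_k[1,\|\ba\|]
\]
for some $k$, by the unit map and the GNS representation. The first inequality provides the zigzags. Together with $\be_k\le\be_2^k$, the two inequalities show that $\be_2$ is power universal.

If $R_{-\infty,0,1}(\ba)>0$, then $m_x>\rank\rho_x$ for every block of $\ba$. Hence for some $j$, every block $[m,\rho]$ of $\ba^j$ has $m\ge2r$, where $r=\rank\rho$. Let $\rho'$ be the restriction of $\rho$ to its support. Then $[m,\rho]\ge\be_2[r,\rho']\ge\be_2[1,\tr\rho]$. Summing over the blocks and merging gives $\ba^j\ge\be_2$, so $\ba$ is power universal.
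\end{proof}

We will use the elementary fact that a monotone, positive, completely multiplicative function on $\N$ or on $(0,\infty)$ is a power function. To see this, compare $j^n$ with the neighbouring powers of $2$ and let $n\to\infty$.

\begin{proposition}[The monotone homomorphisms]\label{prop:homs}
Let $\phi$ be a non-degenerate monotone homomorphism with trivial kernel from $\W$ to one of the four targets in Theorem~\ref{thm:Fritz}. Then $\phi=e^{bR_\theta}$ on $\W_1$ for some $\theta\in\Theta^\times$ and $b\in\R$, with $b>0$ for the usual order and $b<0$ for the opposite order.
\end{proposition}

\begin{proof}
\emph{Dependence on the dimension.} The function $k\mapsto\phi(\be_k)$ is monotone and multiplicative, so $\phi(\be_k)=k^b$. Here $b\ge0$ for the usual order and $b\le0$ for the opposite order. By~\eqref{eq:swap},
\[
\phi([m,\rho])=m^bN(\rho),
\]
where $N(\rho)>0$ depends only on the non-zero eigenvalues of $\rho$ and is multiplicative under tensor products.

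\emph{Dependence on the eigenvalues.} Let $\rho=\rho_1+\dots+\rho_k$ with $\rho_i$ positive and non-zero. By Lemma~\ref{lem:sandwich}, the sum of the $N(\rho_i)$ in the target semiring lies between $N(\rho)$ and $k^bN(\rho)$. This sum also lies between $\max_iN(\rho_i)$ and $k\max_iN(\rho_i)$. With $C:=|b|+1$, we obtain
\begin{equation}\label{eq:max}
k^{-C}\max_iN(\rho_i)\le N(\rho)\le k^C\max_iN(\rho_i).
\end{equation}
If $0\ne\rho\le\sigma$ as positive matrices, then $\rho^{\otimes n}\le\sigma^{\otimes n}$, so~\eqref{eq:max} gives $N(\rho)^n\le2^CN(\sigma)^n$ for all $n$. Hence $N(\rho)\le N(\sigma)$. It follows that there are $s,t\ge0$ with $N(\lambda)=\lambda^s$ for scalars $\lambda>0$ and $N(1_r)=r^t$ for identity matrices.

For $\rho\in\mM_m$, write $\rho^{\otimes n}=\sum_{j=1}^k\lambda_jP_j$, where the $\lambda_j$ are the distinct non-zero eigenvalues. Then $k\le(n+1)^m$. By~\eqref{eq:max}, $N(\rho)^n$ equals $\max_j\lambda_j^s(\rank P_j)^t$ up to a factor polynomial in $n$. The same is true of $N_{s,t}(\rho)^n$, by its definition. Taking $n$-th roots gives $N=N_{s,t}$.

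\emph{The range of the exponents.} Suppose the target is $\R_+$ or $\R_+^\op$. Applying $\log_2\phi$ to~\eqref{eq:tests} shows that the sequences
\[
(0,\;1-s,\;b)\qquad\text{and}\qquad(1-s,\;b+t-s,\;b+1-s)
\]
are monotone. So $1-s$ and $1-t$ both lie between $0$ and $b$. If $b=0$, then $s=t=1$ and $\phi$ is the mass, which is degenerate. Otherwise put $u:=(1-s)/b$ and $v:=(1-t)/b$. Since $s,t\ge0$, the point $\theta=(b,u,v)$ lies in $\Theta^\times$, and~\eqref{eq:Z} gives the claim.

Suppose the target is tropical. Now $\phi(\bc)=2^{-s}$, and the sequences are $(0,-s,b)$ and $(-s,b+t-s,b-s)$. So $-s$ and $-t$ lie between $0$ and $b$. If $b\ge0$, then $s=t=0$. In that case $\phi$ is degenerate for $b=0$, and we take $\theta=(\infty,0,0)$ for $b>0$. If $b<0$, we take $\theta=(-\infty,s/|b|,t/|b|)$. Lemma~\ref{lem:forms} gives the claim in both cases.
\end{proof}

For a probability vector $p$ with positive entries, abbreviate $h(p):=h(\sum_i[1,p_i])$. An additive monotone $h$ satisfies the \define{chain rule} iff
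\[
h\Big(\sum_i[1,p_i]\,\ba_i\Big)=h(p)+\sum_ip_ih(\ba_i)
\]
for all such $p$ and all $\ba_i\in\W_1$.

\begin{proposition}[Monotones that satisfy the chain rule]\label{prop:chain}
If an additive monotone $h$ satisfies the chain rule, then it is given by the first line of~\eqref{eq:main} with $c_0\ge0$ and $c_1,c_2\in[0,c_0]$. Equivalently, $h=c_0R_{0,u,v}$ for some $c_0\ge0$ and $u,v\in[0,1]$.
\end{proposition}

\begin{proof}
As before, $h(\be_k)=c_0\log k$ with $c_0\ge0$. By~\eqref{eq:swap}, $h([m,\rho])=c_0\log m+g(\rho)$, where $g$ is a function of the probability vector of non-zero eigenvalues of $\rho$.

Let $F$ denote either $g$ or the function $p\mapsto h(p)$. In both cases $F$ is a symmetric function of probability vectors that is additive under tensor products. We claim that
\begin{equation}\label{eq:almost}
\Big|F\Big(\bigoplus_{i=1}^kp_iq^{(i)}\Big)-\sum_{i=1}^kp_iF(q^{(i)})\Big|\le c_0\log k
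\end{equation}
for all probability vectors $p,q^{(1)},\dots,q^{(k)}$, where $\bigoplus$ is concatenation. Lemma~\ref{lem:sandwich} with $m=1$ gives $0\le h(p)\le c_0\log k$. Together with the chain rule, this proves~\eqref{eq:almost} for $F=h$. Next apply Lemma~\ref{lem:sandwich} to matrices with orthogonal supports and non-zero eigenvalues $p_iq^{(i)}$. By the chain rule,
\[
g\Big(\bigoplus_ip_iq^{(i)}\Big)\le h(p)+\sum_ip_ig(q^{(i)})\le c_0\log k+g\Big(\bigoplus_ip_iq^{(i)}\Big),
\]
which proves~\eqref{eq:almost} for $F=g$.

Let $U(r)$ be the value of $F$ on the uniform distribution on $r$ points. Then $U(rr')=U(r)+U(r')$, and $|U(r)|\le c_0\log r$ by~\eqref{eq:almost}. For $r<r'$, split $r'$ points into groups of $r$ and $r'-r$ points. Then~\eqref{eq:almost} yields
\[
|U(r')-U(r)|\le c_0\log2+2c_0\Big(1-\frac r{r'}\Big)\log r'.
\]
Fix $j\ge2$. By Dirichlet's approximation theorem, there are integers $n,n'\to\infty$ with $j^n/2^{n'}\to1$. Along them, $|nU(j)-n'U(2)|=o(n)$. Hence $U(j)=c\log j$, where $c:=U(2)/\log2$.

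Now group the entries of $p^{\otimes n}$ by their value. This gives polynomially many groups, say of sizes $r_j$ and total probabilities $w_j$. By~\eqref{eq:almost},
\[
nF(p)=c\sum_jw_j\log r_j+O(\log n)=c\big(nS(p)-S(w)\big)+O(\log n).
\]
Since $S(w)=O(\log n)$, we conclude that $F=cS$.

We may therefore write $h(p)=c_1S(p)$ and $g=(c_1-c_2)S$, and the chain rule gives the first line of~\eqref{eq:main}. Finally,~\eqref{eq:tests} gives $0\le c_1\le c_0$ and $c_1\le c_0+c_1-c_2\le c_0+c_1$.
\end{proof}

\begin{theorem}[Exact conversion of tensor powers]\label{thm:embed}
Let $\ba=(\mA,\omega)$ and $\bb=(\mB,\xi)$ be objects of $\NCFP$ with $R_\theta(\bb)<R_\theta(\ba)$ for all $\theta\in\Theta$. Then the following hold.
\begin{enumerate}
\item For all large $n$, there is a $*$-homomorphism $f:\mB^{\otimes n}\to\mA^{\otimes n}$, not necessarily unital, with $\omega^{\otimes n}\circ f=\xi^{\otimes n}$.
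\item There is an object $\bd$ with $\bb\otimes\bd\le\ba\otimes\bd$.
\end{enumerate}
Conversely, for arbitrary $\ba$ and $\bb$, the existence of such an $f$ for one $n$, or of such a $\bd$, implies $R_\theta(\bb)\le R_\theta(\ba)$ for all $\theta\in\Theta$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:Fritz} to $\W$. Since $R_\theta(\bb)\ge0$, Lemma~\ref{lem:universal} shows that $\ba$ is power universal. The condition on homomorphisms holds by Proposition~\ref{prop:homs}. Let $D$ be a monotone derivation with $D(\be_2)=1$. Its restriction to $\W_1$ is an additive monotone. It satisfies the chain rule because $D([1,p_i]\ba_i)=D([1,p_i])+p_iD(\ba_i)$. By Proposition~\ref{prop:chain}, this restriction equals $R_{0,u,v}/\log2$ for some $u,v$, so $D(\bb)<D(\ba)$. Both conclusions follow, after rescaling $\bd$ to have mass one. The converse is Proposition~\ref{prop:monotone}.
\end{proof}

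\begin{remark}[Unitality]
If $\mB$ has a character, then $\mB^{\otimes n}$ has a character $\chi$, and $f$ can be replaced by the unital map $f+\chi(\cdot)(1-f(1))$. In general unitality cannot be arranged. Indeed, $\widehat{\be_2}<\widehat{\be_3}$, but $2^n$ never divides $3^n$. The base monotones detect obstructions of this kind.
\end{remark}

\section{Classifying information loss}\label{sec:classify}

By Proposition~\ref{prop:split}, it remains to describe the additive monotones and the base monotones. Both descriptions use the following form of the M.~Riesz extension theorem.

\begin{lemma}[Extending positive functionals]\label{lem:extend}
Let $E$ be a real vector lattice of functions on a set, and let $G\subseteq E$ be an additive subgroup such that each element of $E$ lies below some element of $G$. Then every additive $\Lambda:G\to\R$ that is non-negative on non-negative functions extends to a positive linear functional on $E$.
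\end{lemma}

\begin{proof}
The function $\overline\Lambda(F):=\inf\{\Lambda(g)/n:g\in G,\ n\in\N,\ nF\le g\}$ is finite and sublinear over $\mathbb{Q}$. The Hahn--Banach theorem over $\mathbb{Q}$ gives a $\mathbb{Q}$-linear $\Lambda'\le\overline\Lambda$. It extends $\Lambda$ because $\overline\Lambda(\pm g)\le\pm\Lambda(g)$. It is positive because $\overline\Lambda(-F)\le0$ for $F\ge0$. For such $F$, the function $r\mapsto\Lambda'(rF)$ is additive and monotone, hence $\R$-linear.
\end{proof}

\begin{proposition}[The additive monotones]\label{prop:fibre}
Every additive monotone $h$ is given by the first two lines of~\eqref{eq:main}, for unique constants $c_0\ge0$ and $c_1,c_2\in[0,c_0]$ and a unique finite positive Borel measure $\mu$ on $\Theta^\times$.
\end{proposition}

\begin{proof}
\emph{Existence.} Suppose $\widehat\bb\le\widehat\ba$. For each $n$, Theorem~\ref{thm:embed} applies to $\bb^n$ and $\be_2\ba^n$. Thus $nh(\bb)\le h(\be_2)+nh(\ba)$, and so $h(\bb)\le h(\ba)$. Consequently $\Lambda(\widehat\ba-\widehat\bb):=h(\ba)-h(\bb)$ is well-defined, additive, and positive on the group
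\[
G:=\{\widehat\ba-\widehat\bb\;:\;\ba,\bb\in\W_1\}\subseteq C(\Theta),
\]
which contains the constant $\log2$. By Lemma~\ref{lem:extend} and the Riesz representation theorem, $h=\int_\Theta R_\theta\,d\overline\mu$ for a finite positive measure $\overline\mu$. Let $\mu$ be its restriction to $\Theta^\times$. Let $c_0,c_1,c_2$ be the integrals of $1,u,v$ over the square $\beta=0$. Since $R_{0,u,v}$ is affine in $(u,v)$, this gives the required form.

\emph{Uniqueness.} Given two sets of data for $h$, represent each triple of constants by a point mass on the square $\beta=0$. The difference of the two resulting measures is a finite signed measure $\sigma$ on $\Theta$ that annihilates $G$. It suffices to show that $\sigma$ vanishes on $\Theta^\times$, because evaluation at $\be_2$, $\bc$, and $\bq$ then identifies the constants.

Let $g_1,\dots,g_k\in G$, and write $g_i=\widehat{\ba_i}-\widehat\bb$ with a common $\bb$. For $n\ge0$, put $\bd_n:=\sum_i[1,\frac1k]\,\ba_i^n$. By~\eqref{eq:Z} and continuity, for $n\ge1$,
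\[
\frac1n\big(\widehat{\bd_n}-\widehat{\bd_0}\big)-\widehat\bb=M_{n\beta}\big((\tfrac1k,\dots,\tfrac1k);(g_1,\dots,g_k)\big).
\]
The left side is annihilated by $\sigma$. As $n\to\infty$, the right side converges boundedly to the maximum, the average, or the minimum of the $g_i$, according as $\beta$ is positive, zero, or negative. With $\epsilon:=\operatorname{sgn}\beta$, we obtain
\[
\int_{\Theta^\times}\epsilon\max_i(\epsilon g_i)\,d\sigma+\int_{\beta=0}\frac1k\sum_ig_i\,d\sigma=0.
\]
Comparing the lists $(g,0)$ and $(g,0,0)$ shows that $\int_{\beta=0}g\,d\sigma=0$ for all $g\in G$. So the first integral always vanishes.

Let $\widetilde\Theta$ be the disjoint union of the compact sets $\{\beta\ge0\}$ and $\{\beta\le0\}$, with $\epsilon=1$ on the first and $\epsilon=-1$ on the second. View $\epsilon\sigma|_{\Theta^\times}$ as a measure on $\widetilde\Theta$. It annihilates the set $\mathcal L$ of rational multiples of differences of finite maxima of functions in $\epsilon G$. This set is closed under sums. It is also closed under maxima, since
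\[
\max\{F_1-F_2,\,F_3-F_4\}=\max\{F_1+F_4,\,F_3+F_2\}-(F_2+F_4).
\]
It contains the constant $\log2=|\epsilon\log2|$, as well as the function $\epsilon\log2$, which separates the two halves of $\widetilde\Theta$. It separates points within each half too. Indeed,~\eqref{eq:values} recovers $u$ and $v$, and for $\bd:=[1,\frac12](1+\be_2)$ the function $\widehat\bd-\widehat\bc=\frac1\beta\log\frac{1+2^\beta}2$ is strictly increasing in $\beta$. By the lattice form of the Stone--Weierstrass theorem, $\mathcal L$ is dense in $C(\widetilde\Theta)$. Hence $\sigma|_{\Theta^\times}=0$.
\end{proof}

We turn to the base. For finite non-empty sets $I,J\subset\N$, let $IJ$ be the set of products, and let $\langle I\rangle$ be the set of sums of elements of $I$, with repetitions allowed. If $\mB$ and $\mA$ have sets of block sizes $I$ and $J$, then a unital $*$-homomorphism $\mB\to\mA$ exists if and only if $J\subseteq\langle I\rangle$. A base monotone is therefore the same as a function of such sets satisfying
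\[
K(IJ)=K(I)+K(J),\qquad J\subseteq\langle I\rangle\;\Longrightarrow\;K(I)\le K(J).
\]
Each $V_{\ell,\tau}$ from~\eqref{eq:V} is a base monotone. Additivity is clear. For monotonicity, note that a sum of positive integers has a term whose size and $\ell$-adic order are both at most those of the sum.

\begin{lemma}[The $V_{\ell,\tau}$ control all base monotones]\label{lem:arith}
Suppose $V_{\ell,\tau}(I)\le V_{\ell,\tau}(J)$ for all primes $\ell$ and all $\tau\in[0,1]$. Then $K(I)\le K(J)$ for every base monotone $K$.
\end{lemma}

\begin{proof}
Set $d:=\min I$ and $Q:=\prod_{a\in I}a$. Fix $n\in\N$ and $m\in J^n$. Let $a_1<\dots<a_r$ be the elements of $I^n$ that are at most $Qm$, so that $r\le(n+1)^{|I|}$.

We first show that $r\ge1$ and that $\gcd(a_1,\dots,a_r)$ divides $Qm$. Fix a prime $\ell$. By the hypothesis, no line strictly separates the point $\frac1n(\log m,\ord_\ell m)$ from the closed convex set
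\[
\operatorname{conv}\{(\log a,\ord_\ell a):a\in I\}+[0,\infty)^2.
\]
So the point lies in this set, and there is a probability vector $(\lambda_a)_{a\in I}$ with
\[
\sum_an\lambda_a\log a\le\log m,\qquad\sum_an\lambda_a\ord_\ell a\le\ord_\ell m.
\]
Choose integers $0\le n_a\le n\lambda_a+1$ with sum $n$. Then $\prod_aa^{n_a}\in I^n$ is at most $Qm$, and its $\ell$-adic order is at most $\ord_\ell(Qm)$. As $\ell$ was arbitrary, both assertions follow.

For $i\ge2$, write $a_i$ as a product of $n$ elements of $I$. Since $a_i>d^n$, some factor $a$ exceeds $d$. Replacing that factor by $d$ gives a relation
\begin{equation}\label{eq:carry}
d\,a_i=a\,a_j\qquad\text{with }j<i.
\end{equation}
Let $k$ be the least integer with $2^k\ge d(n+1)^{|I|}$. By the divisibility just proved, $2^kQm=\sum_iz_ia_i$ for some integers $z_i$. Using~\eqref{eq:carry} for $i=r,r-1,\dots,2$ in turn, we may arrange that $0\le z_i<d$ for all $i\ge2$. Then $\sum_{i\ge2}z_ia_i\le drQm\le2^kQm$, so $z_1\ge0$ as well.

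We have shown that $\{2^kQ\}J^n\subseteq\langle I^n\rangle$. Hence $nK(I)\le kK(\{2\})+K(\{Q\})+nK(J)$. Since $k=O(\log n)$, the lemma follows on dividing by $n$.
\end{proof}

\begin{proposition}[The base monotones]\label{prop:base}
Every base monotone $K$ is given by the third line of~\eqref{eq:main}, for a unique $\gamma\ge0$ and unique finite positive Borel measures $\nu_\ell$ on $(0,1]$ with $\sum_\ell\int(1-\tau)\,d\nu_\ell<\infty$.
\end{proposition}

\begin{proof}
\emph{Existence.} Let $E$ consist of the real functions $F(\ell,\tau)$, continuous in $\tau\in[0,1]$, such that $F_0:=F(\ell,0)$ is independent of $\ell$ and $F(\ell,\tau)=(1-\tau)F_0$ for all but finitely many primes $\ell$. This is a vector lattice containing the group $G$ of differences $V(I)-V(J)$. If $Q\ge2$ is divisible by the exceptional primes of $F\in E$, then a multiple of $V(\{Q\})$ dominates $F$. By Lemmas~\ref{lem:arith} and~\ref{lem:extend}, there is a positive linear functional $\Lambda$ on $E$ with $\Lambda(V(I))=K(I)$.

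The functions in $E$ that vanish away from one prime $\ell$ form a copy of $C_0((0,1])$. On this space $\Lambda$ is given by a finite positive measure $\nu_\ell$. Approximate $1-\tau$ from below by finite sums of such functions. Positivity and monotone convergence give
\[
\gamma:=\Lambda(1-\tau)-\sum_\ell\int(1-\tau)\,d\nu_\ell\ge0.
\]
For any $F\in E$, the difference $F-(1-\tau)F_0$ is a finite sum of functions of this kind. Therefore $\Lambda(F)=\gamma F_0+\sum_\ell\int F(\ell,\tau)\,d\nu_\ell$. Taking $F=V(I)$, for which $F_0=\log\min I$, gives the required form.

\emph{Uniqueness.} Fix $\ell$, let $j\in\N$, and let $r>\ell^j$ be coprime to $\ell$. The sets $\{\ell^j\}$ and $\{\ell^j,r\}$ have the same minimum and the same $V_{\ell',\tau}$ for $\ell'\ne\ell$. So any representation of $K$ gives
\[
K(\{\ell^j\})-K(\{\ell^j,r\})=j\int\max\{0,\tau-(1-\tau)z\}\,d\nu_\ell(\tau),\qquad z:=\frac1j\log\frac r{\ell^j}.
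\]
These values of $z$ are dense in $(0,\infty)$. Thus $K$ determines the integral of $\max\{0,\tau-\tau_0\}$ for a dense set of $\tau_0\in(0,1)$. These functions span a dense subspace of $C_0((0,1])$, so $K$ determines each $\nu_\ell$, and then also $\gamma$.
\end{proof}

\begin{theorem}[The classification of information loss functors]\label{thm:main}
Formula~\eqref{eq:main} for the potential is a bijection between information loss functors and data $(c_0,c_1,c_2,\mu,\gamma,(\nu_\ell)_\ell)$. Here $c_0,\gamma\ge0$ and $c_1,c_2\in[0,c_0]$, while $\mu$ and the $\nu_\ell$ are finite positive Borel measures on $\Theta^\times$ and $(0,1]$ with $\sum_\ell\int(1-\tau)\,d\nu_\ell<\infty$.
\end{theorem}

\begin{proof}
Given such data, the expression~\eqref{eq:main} is finite. Indeed, $\widehat\ba$ is bounded, and $V_{\ell,\tau}(\mA)=(1-\tau)\log\min_xm_x$ for all but finitely many $\ell$. Each line of~\eqref{eq:main} is a non-negative mixture of the $R_\theta$ or of the $V_{\ell,\tau}$, so it is additive and monotone along morphisms. By Lemma~\ref{lem:potential}, the expression is the potential of an information loss functor. Conversely, Propositions~\ref{prop:split}, \ref{prop:fibre}, and~\ref{prop:base} show that every potential arises from exactly one set of data.
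\end{proof}

By uniqueness, the extreme rays of the cone of information loss functors are spanned by the $R_\theta$ with $\theta\in\Theta^\times$, the four corners in Example~\ref{ex:members}, and the $V_{\ell,\tau}$ with $\tau\in[0,1]$.

\begin{corollary}[The externally affine functors]\label{cor:square}
An information loss functor $H$ is externally affine if and only if its potential is $c_0R_{0,u,v}$ for some $c_0\ge0$ and $u,v\in[0,1]$. Such an $H$ is a multiple of the adjusted entropy difference if and only if it vanishes on the inclusion $\mM_2\to\mM_2\otimes\mM_2$, where the target carries a Bell state.
\end{corollary}

\begin{proof}
Let $H$ be externally affine. Applying affinity to the morphisms out of $\CC$ shows that $h(\bigoplus_ip_i\ba_i)=h(\CC^k,p)+\sum_ip_ih(\ba_i)$ for every probability vector $p$ of length $k$. For $p=(1,0)$, this gives $h(\ba^+)=h(\ba)$, since $(\CC^2,p)$ has morphisms to and from $\CC$. So $h=h^+$ is an additive monotone satisfying the chain rule, and Proposition~\ref{prop:chain} applies. Conversely, $h=c_0R_{0,u,v}$ satisfies
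\[
h\big(\lambda\ba\oplus(1-\lambda)\bb\big)=c_0u\,S(\lambda,1-\lambda)+\lambda h(\ba)+(1-\lambda)h(\bb),
\]
and the first term cancels in differences.

The Bell inclusion is a morphism $\bq\to\be_4$. By~\eqref{eq:values}, $H$ takes the value $c_0(1-u+v)\log2$ on it. This vanishes exactly when $c_0=0$ or $(u,v)=(1,0)$.
\end{proof}

\begin{corollary}[Which classical functors can be quantized]
A functor $\FinProb^\op\to\BR_{\ge0}$ extends to an information loss functor on $\NCFP$ if and only if it is the difference of $\int S_\alpha\,d\eta(\alpha)$ for a finite positive Borel measure $\eta$ on $[0,\infty]$.
\end{corollary}

\begin{proof}
On commutative algebras, the third line of~\eqref{eq:main} vanishes, and the first two lines are a mixture of R\'enyi entropies by Example~\ref{ex:members}. Conversely, $\int R_{1-\alpha,1,0}\,d\eta(\alpha)$ is an extension.
\end{proof}

\begin{remark}[Comparison with earlier work]
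The functorial characterizations of Parzygnat~\cite{Pa} and Nakahira~\cite{Na} concern functors to $\BR$. Both assume continuity and a form of affinity, and both arrive at the von~Neumann entropy difference, which takes both signs.

The closest work on the non-negative side is that of Kornell and of Bayeh and Kornell. Kornell proved that the adjusted entropy is monotone under unital $*$-homomorphisms~\cite{Ko}, which is the case $\theta=(0,1,0)$ of Proposition~\ref{prop:monotone}. Bayeh and Kornell~\cite{BK} study tensor-additive entropies that ignore null summands and obey the grouping axiom for orthogonal mixtures, in which the Shannon entropy is prescribed. Among these, they show that the adjusted entropy is the smallest that is monotone under partial traces, and the only one for which every Bell state has the same entropy as its marginals. The Bell condition in Corollary~\ref{cor:square} is taken from their work. Theorem~\ref{thm:main} assumes neither grouping nor invariance under null summands, and the Shannon and R\'enyi formulas come out of it. Kuperberg's theorem~\cite{Ku} concerns embeddings of tensor powers with no condition on states, and its invariants form one curve in $\Theta$.

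Several of our methods have precedents. Identifying a multiplicative function through the type classes of a tensor power follows Aubrun and Nechita~\cite{AN}, and Jensen and Vrana computed a related spectrum for entanglement transformations~\cite{JV}. The typicality argument in Proposition~\ref{prop:chain} is of the kind used in the uniqueness theorem for entanglement measures~\cite{DHR}. The passage from a large-sample ordering to an integral representation is due to Mu, Pomatto, Strack, and Tamuz~\cite{MPST}, and Haapasalo developed it for preordered semirings~\cite{Ha}. Exponential means of R\'enyi entropies also occur in the classification of classical conditional entropies by Rubboli, Haapasalo, and Tomamichel~\cite{RHT}, where the order is different. The reduction of coefficients in Lemma~\ref{lem:arith} is a standard device from the Frobenius coin problem~\cite{Br}.

Finally, our arguments use~\eqref{eq:monoidal} and finite-dimensionality throughout. We make no claim about functors that are not monoidal, or about infinite-dimensional algebras.
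\end{remark}

\end{document}
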